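# The Price of Weight Tying

Claude

*Autonomous unpublished manuscript*

### The Exponent 3/4 in High-Dimensional Gaussian In-Context Regression

## Abstract

A linear transformer with sparse, tied weights runs gradient descent with one fixed, data-independent preconditioner. Ott proved that, for two layers in dimension two, the best such preconditioner can have a *skew-symmetric component*. We determine how much non-symmetry can gain in large, deep models.

We consider noiseless Gaussian regression in which the dimension $d$ and the context length $n$ tend to infinity with $d/n\to\gamma<1$. We assume that $\gamma$ is close to one, so that the limiting condition number $\kappa$ is large. In the limit of high accuracy, the optimal number of tied layers per digit lies between $c\,\kappa^{3/4}$ and $C\kappa^{3/4}\log\kappa$. Symmetric preconditioners need order $\kappa$ layers, as do those of the form "scalar plus skew-symmetric". Untied weights need order $\kappa^{1/2}$.

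The **upper bound** uses an explicit direct sum of scaled planar rotations, which accelerates gradient descent without momentum or a step-size schedule. The **lower bound** covers all real matrices, including those tuned to the depth.

# 1 Introduction

## 1.1 Background

Under a standard sparsity pattern, each layer of a linear transformer performs one step of preconditioned gradient descent on the regression problem in its prompt [Ahn+23]. With tied layers, the forward pass is the stationary iteration

$$w^{(\ell+1)}=w^{(\ell)}-A\nabla R(w^{(\ell)}),\tag{1.1}$$

where $R$ is the least-squares loss of the prompt and $A$ is chosen before the prompt is seen.

Ott [Ott25] asked which $A$ is best after $L$ steps. For $d=L=2$, he proved that the optimum is non-symmetric exactly when $n\ge15$. His experiments in small dimensions found minimisers of the form $aI+W$ with $W^\top=-W$.

## 1.2 Motivation

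These findings leave open whether rotation changes only constants or also the complexity of the method. In the worst case it gains nothing: testing (1.1) on the Hessians $I$ and $I/\kappa$ shows that no fixed $A$ has a contraction factor below $(\kappa-1)/(\kappa+1)$. Faster methods therefore add memory, vary the step size, or build the preconditioner from the data. The Hessian of a Gaussian prompt, however, is randomly oriented relative to $A$. This raises the following question.

**Can one fixed matrix accelerate gradient descent on random problems, and can it match untied layers?**

## 1.3 Contributions

For noiseless Gaussian data in the proportional limit, we show that a fixed matrix accelerates polynomially, and that it remains polynomially slower than untied layers.

**Table 1.1** Layers per digit of accuracy for large $\kappa$. The dimension tends to infinity first, and then the target error tends to zero.

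| Weights | Layers per digit |
|---|---|
| Tied, symmetric | $\Theta(\kappa)$ |
| Tied, $aI+W$ with $W^\top=-W$ | $\Theta(\kappa)$ |
| **Tied, arbitrary** | $\Omega(\kappa^{3/4})$ and $O(\kappa^{3/4}\log\kappa)$ |
| Untied, arbitrary | $\Theta(\kappa^{1/2})$ |

**Contributions for in-context learning** We identify the optimal exponent for weight-tied linear transformers in this regime. At large depth and dimension, no global minimiser is symmetric or of the form $aI+W$.

**Contributions for optimisation** We give a stationary, memoryless iteration that accelerates on these problems. Its preconditioner is explicit and, for isotropic covariates, costs $O(d)$ operations to apply. Its rate is optimal up to one logarithm.

# 2 Weight tying in high dimension

## 2.1 Model, data, and loss

Let the $n$ context covariates and the query be independent $\mathcal N(0,I_d)$ vectors. They are labelled without noise by an independent $w_*\sim\mathcal N(0,I_d)$. Collect the context covariates in $X\in\mathbb R^{d\times n}$ and set $H=XX^\top/n$. The expected squared prediction error after $L$ steps of (1.1) from $w^{(0)}=0$ is

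$$f_L(A)=\mathbb E\,\|(I-AH)^L\|_F^2 .$$

Up to transposing $A$, this is the in-context loss of the weight-tied linear transformer [Ott25, Proposition 2.4.16]. Without tying, $(I-AH)^L$ is replaced by $\prod_\ell(I-A_\ell H)$.

The model with covariates $\mathcal N(0,\Sigma)$ and prior $\mathcal N(0,\Sigma^{-1})$ reduces to this one by a congruence [Ott25, Lemma 2.4.14]. All our results therefore transfer to it, with $a\Sigma^{-1}+W$ in place of $aI+W$.

Throughout, $n=n(d)$ satisfies $d/n\to\gamma\in(0,1)$, and

$$\varepsilon=1-\gamma,\qquad \kappa=\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2\in[\varepsilon^{-2},16\varepsilon^{-2}].$$

The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ may depend on $\gamma$. "Large $d$" may depend on $\gamma$, $L$ and the sequence $n(d)$, but never on $A$. We write $\lambda_i(\cdot)$ for eigenvalues and $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values.

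## 2.2 Problem statement and main theorem

**Problem 2.2.1** (cf. [Ott25, Problem 2.6.1]). *How fast does $\inf_A f_L(A)/d$ decay with $L$ in high dimension?*

**Theorem 2.2.2** (Main theorem: weight tying). *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) There are real matrices $A_d$, block diagonal with blocks of size at most two and depending only on $\gamma$ and $d$, such that for every $L\ge1$,*

$$\limsup_{d\to\infty}\frac{f_L(A_d)}d\le\kappa^{C}\Big(1-\frac{c}{\kappa^{3/4}\log\kappa}\Big)^{2L}.$$

*(ii) For every $L\ge1$,*

$$\liminf_{d\to\infty}\ \inf_{A\in\mathbb R^{d\times d}}\frac{f_L(A)}d\ge\frac{c_\gamma}{L^3}\Big(1-\frac C{\kappa^{3/4}}\Big)^{2L}.$$

*(iii) If the infimum is restricted to symmetric matrices, or to matrices $aI+W$ with $W^\top=-W$, then (ii) holds with $\kappa$ in place of $\kappa^{3/4}$.*

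*Proof.* Part (i) is proved in Section 3.3, part (ii) in Section 4.3, and part (iii) in Section 4.4. □

**Corollary 2.2.3** (Depth and structure of minimisers). *Let $\varepsilon$ be sufficiently small.*

*(a) For a class of weights, let $L(\delta)$ be the least depth at which the optimal loss divided by $d$ has limit superior at most $\delta$. As $\delta\to0$, all limit points of $L(\delta)/\log(1/\delta)$ obey Table 1.1, with absolute constants.*

*(b) For $L\ge L_0(\gamma)$ and large $d$, no global minimiser of $f_L$ is symmetric or of the form $aI+W$.*

*Proof.* The scalar choice $A=I/(1+\gamma)$ has limiting normalised loss at most $((\kappa-1)/(\kappa+1))^{2L}$. Together with Theorem 2.2.2, this gives the three tied rows. The untied row follows from Proposition 4.5.1. For (b), the bound in (i) falls below the bound in (iii) once $L$ is large. □

*Remark 2.2.4* (Heuristic origin of the exponent). About $\varepsilon d$ eigenvalues of $H$ have order $\varepsilon^2$, and their eigenvectors span a random subspace. On that subspace, $A^{-1}$ acts like its mean eigenvalue plus a fluctuation of size $\sqrt\varepsilon$. For a stable symmetric $A$, the mean is at least of order one, so the slowest eigenvalues of $AH$ have order at most $\varepsilon^2$. Cancelling the mean lifts them to $\varepsilon^2/\sqrt\varepsilon\asymp\kappa^{-3/4}$. The difficulty is to cancel it while keeping the iteration stable.

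## 2.3 Relation to existing work

**Looped transformers** Besides [Ott25], the closest works are [Gat+24] and [BLP25]. Gatmiry et al. locate the minimiser near $\Sigma^{-1}$ when $n$ is very large compared with $d$ and $L$. Bordelon, Letey and Pehlevan study the proportional limit and show that gradient flow from zero keeps the weights scalar on isotropic data. By Corollary 2.2.3, that flow misses the global optimum in our regime.

**Acceleration** Skew-symmetric drifts adapted to a known Hessian accelerate continuous-time dynamics [HHS93; LNP13], and Futami et al. [Fut+21] study discretisations of such flows. Successive over-relaxation [You54] is stationary and non-symmetric, but is built from the entries of the Hessian. Step-size schedules [AP23] are not stationary. Average-case analyses of random quadratics [PS20; Paq+20] concern methods that stay in the span of past gradients, which (1.1) need not do.

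**Techniques** The curve $\Lambda(\Gamma)$ in Section 3.1 is the Wishart case of the spectral boundary predicted by Bousseyroux and Potters [BP26]. We prove the bound that we need by a Fock space factorisation in the spirit of Haagerup [Haa97]. The lower bound adapts Herman's subharmonicity argument for Lyapunov exponents [Her83].

# 3 Acceleration by a fixed preconditioner

## 3.1 Reduction to a curve

Let $\mu$ be a finitely supported probability measure on $\mathbb C\setminus\{0\}$. Define

$$\varphi(h)=\gamma\int\Big|\frac z{h-z}\Big|^2d\mu(z),\qquad \Lambda(h)=h+\gamma\int\frac{hz}{h-z}\,d\mu(z).$$

We call $\Gamma=\{\varphi=1\}$ the *critical curve*. Write $w=z/(h-z)$, so that $1+w=h/(h-z)$. On $\Gamma$ we have $\Lambda(h)=\gamma\int h(|w|^2+w)\,d\mu$, and hence

$$\Lambda(h)=\gamma|h|^2\int\frac{z}{|h-z|^2}\,d\mu(z)\qquad(h\in\Gamma).\tag{3.1}$$

**Proposition 3.1.1** (Convergence criterion). *Suppose that $|1-\Lambda(h)|\le\rho$ on $\Gamma$, where $\rho>0$. Let $A_d$ be real normal matrices of uniformly bounded norm whose eigenvalue distributions converge to $\mu$. Let $\omega$ be the minimum of $|z|\sqrt{\gamma\mu(\{z\})}$ over the atoms of $\mu$. Then, for all $\rho_1>\rho$ and $L\ge1$,*

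$$\lim_{d\to\infty}\Big(\frac{f_L(A_d)}d\Big)^{1/2}\le\frac{\sqrt\kappa\,\rho_1^{L+1}}{\omega\,(1-\rho/\rho_1)^2}.$$

*Proof.* **Step 1: An operator model.** On $\bigoplus_{j\ge1}L^2(\mu)^{\otimes j}$, let $a$ be multiplication by $z$ in the first factor, and let $\ell v=1\otimes v$. Use the state given by $\Omega=1\in L^2(\mu)$. For every function $\psi$,

$$\ell^*\psi(a)\ell=\int\psi\,d\mu.\tag{3.2}$$

The $*$-algebras generated by $a$ and $\ell$ are free. Indeed, the centred elements of the latter are spanned by $\ell^i\ell^{*j}$ with $i+j>0$. The operator $\ell^*$ kills $L^2(\mu)$ and every tensor whose first factor is centred. An alternating product of centred elements therefore maps $\Omega$ to a vector orthogonal to $\Omega$.

Put $b=1+\sqrt\gamma\,\ell$. In the basis $(\ell^j\Omega)_{j\ge0}$, the operator $bb^*$ is the Jacobi matrix of the Marchenko–Pastur law (Fact A.1). By Fact A.3,

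$$f_L(A_d)/d\to\|(1-abb^*)^L\Omega\|^2.$$

Moreover, $b^*(1-abb^*)=(1-b^*ab)b^*$ and $\|b^*\|\,\|(b^*)^{-1}\|\le\sqrt\kappa$. It remains to bound $\|(1-b^*ab)^L\|$.

**Step 2: Factorisation.** Let $U=\{\varphi<1\}$. Take $h\in U$ and put $w=a(h-a)^{-1}$. Expanding both sides with (3.2) gives

$$\Lambda(h)-b^*ab=(1-\sqrt\gamma\,\ell^*w)(h-a)(1-\sqrt\gamma\,w\ell).$$

By (3.2), both $\sqrt\gamma\,\ell^*w$ and $\sqrt\gamma\,w\ell$ have norm $\sqrt{\varphi(h)}$. Also, $\varphi(h)<1$ forces $|h-z|\ge\omega$ for every atom $z$. Hence

$$\|(\Lambda(h)-b^*ab)^{-1}\|\le\omega^{-1}\big(1-\sqrt{\varphi(h)}\big)^{-2}.\tag{3.3}$$

**Step 3: Inverting $\Lambda$.** The identity

$$\Lambda(h)-\Lambda(h')=(h-h')\Big(1-\gamma\int\frac{z^2\,d\mu(z)}{(h-z)(h'-z)}\Big)$$

and Cauchy–Schwarz show that $\Lambda$ is injective on $U$.

Let $\mathcal D=\{|\lambda-1|>\rho\}$. Since $\Lambda(h)=h+O(1)$ at infinity, the open set $\mathcal D\cap\Lambda(U)$ is nonempty. It is also closed in $\mathcal D$. Indeed, if $h_j\in U$ and $\Lambda(h_j)\to\lambda\in\mathcal D$, then a subsequence converges to some $h$ with $\varphi(h)\le1$. The hypothesis excludes $\varphi(h)=1$.

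As $\mathcal D$ is connected, $\Lambda$ has a holomorphic inverse $h:\mathcal D\to U$. The $L^2(\mu)$-valued function $\lambda\mapsto\sqrt\gamma\,z/(h(\lambda)-z)$ has norm below one and vanishes at infinity. The Schwarz lemma gives $\sqrt{\varphi(h(\lambda))}\le\rho/|\lambda-1|$. Insert this into (3.3) and apply Cauchy's formula on $|\lambda-1|=\rho_1$. □

## 3.2 Construction of the preconditioner

Fix a sufficiently small absolute constant $\beta>0$, and then take $\varepsilon$ small in terms of $\beta$. Let $\mathcal T$ be the set of powers of two in $[1/\beta,\ \beta/\sqrt\varepsilon]$. Write $R=\min\mathcal T$, $M=\max\mathcal T$ and $T=\log_2(1/\varepsilon)\ge|\mathcal T|$. Set

$$\eta=\frac\beta T,\qquad p_t=\frac\beta{t^2}\Big(\frac1{\sqrt t}+\frac1T\Big),\qquad m=\frac\beta M,\qquad s_0=m+\eta\sum_{t\in\mathcal T}p_t\,t .$$

With an independent uniform sign $\sigma$, define the complex random variable

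$$\xi=\begin{cases}s_0+\sigma i&\text{with probability }1-\sum_tp_t\quad\text{(the bulk)},\\ s_0-\eta t+\sigma it&\text{with probability }p_t\quad\text{(scale }t\in\mathcal T).\end{cases}$$

We have $1\le|\xi|\le2$ in the bulk and $t\le|\xi|\le2t$ at scale $t$. Furthermore,

$$\sum_tp_tt^2\le2\beta,\qquad s_0\le m+2\beta\eta\le\beta,\qquad \mathbb E\xi=m\in[\sqrt\varepsilon,2\sqrt\varepsilon].\tag{3.4}$$

The eigenvalues of the preconditioner will be distributed as $\alpha/\xi$, for a step size $\alpha$ chosen below. The rare values of $\xi$ with negative real part cancel most of its mean.

## 3.3 Behaviour on the critical curve

**Lemma 3.3.1.** *Let $\mu$ be the law of $1/\xi$. There is an absolute constant $c_1>0$ such that every $\lambda\in\Lambda(\Gamma)$ satisfies*

$$\operatorname{Re}\lambda\ge c_1\big(\varepsilon^{3/2}+\eta|\lambda|^2\big).$$

*Proof.* In this proof, constants in $O(\cdot)$ do not depend on $\beta$.

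Let $h\in\Gamma$. Since $\varphi(0)=\gamma<1$, we may write $\zeta=1/h=re^{i\theta}$. Put $g=|1-\xi/\zeta|^{-2}$. The equation $\varphi(h)=1$ and (3.1) become

$$\gamma\,\mathbb Eg=1,\qquad \lambda=\gamma\,\mathbb E[g\bar\xi]/r^2.\tag{3.5}$$

As $|\xi|\ge1$, the first equation forces $r\ge1/2$. Let $g_t$ be the conditional mean of $g$ at scale $t$. Then

$$D:=r^2\operatorname{Re}\lambda=s_0-\gamma\eta\sum_tp_t\,t\,g_t\ \ge\ m+\eta\sum_tp_t\,t\,(1-g_t).\tag{3.6}$$

We claim that

$$r=O(\varepsilon^{-1/2}),\qquad g_t=O(1),\qquad D\ge c_\beta\,(m+\eta r^{-3/2}).\tag{3.7}$$

The claim suffices. By (3.5), the bulk contributes at most $2$ to $\gamma\mathbb E[g|\xi|]$, and the scales contribute $O(\sum_t p_tt)$. Thus $|\lambda|^2=O(r^{-4})=O(r^{-7/2})$. On the other hand, $\operatorname{Re}\lambda\ge c_\beta(m/r^2+\eta r^{-7/2})$, and $m/r^2\ge c\,\varepsilon^{3/2}$.

**Case 1: $r\le R/4$.** Here $g_t\le1/9$ for all $t$. The term $t=R$ in (3.6) gives $D\ge m+c_\beta\eta$, and (3.7) follows because $r\ge1/2$.

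**Case 2: $R/4<r\le4M$.** We first restrict the angle $\theta$. For $|u|\le1/2$,

$$|1-u|^{-2}=1+2\operatorname{Re}u+|u|^2+2\operatorname{Re}u^2+O(|u|^3).\tag{3.8}$$

Since $1/r\le4\beta$, in the bulk this yields

$$g=1+2\operatorname{Re}(\xi/\zeta)+\frac{4\sin^2\theta-1+O(\beta)}{r^2}.$$

At the scales we use $1/y\ge2-y$, which gives $g\ge1+2\operatorname{Re}(\xi/\zeta)-|\xi|^2/r^2$. Taking expectations and using (3.4),

$$2\varepsilon\ge\mathbb Eg-1\ge-\frac{2m}r+\frac{4\sin^2\theta-1-O(\beta)}{r^2}.$$

Because $\varepsilon r^2\le16\beta^2$ and $mr\le4\beta$, we conclude that

$$4\sin^2\theta\le1+O(\beta).\tag{3.9}$$

Now let $G(x)$ be the average of $|1-\sigma ixe^{-i\theta}|^{-2}$ over $\sigma=\pm1$. A direct calculation gives

$$1-G(x)=\frac{x^2(1+x^2-4\sin^2\theta)}{(1+x^2)^2-4x^2\sin^2\theta}.$$

Put $x_t=t/r$. By (3.9), $|1-\sigma ix_te^{-i\theta}|^2\ge(1+x_t^2)/3$. At scale $t$, the number $1-\xi/\zeta$ differs from $1-\sigma ix_te^{-i\theta}$ by at most $(s_0+\eta t)/r\le\beta(1+x_t)$. Therefore $g_t=O(1)$ and

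$$g_t=G(x_t)+O\big((s_0+\eta t)/r\big).\tag{3.10}$$

For $q\in\{1,3/2\}$, consider $\sum_tx_t^{-q}(1-G(x_t))$. Some $x_t$ lies in $[1/4,4]$, and by (3.9) its term exceeds a positive constant independent of $\beta$. A term can be negative only if $x_t^2=O(\beta)$, and it is then at least $-O(\beta)x_t^{2-q}$. The $x_t$ form a geometric sequence, so the negative terms total $-O(\beta)$. For small $\beta$, the sum is thus at least some $c_0>0$ independent of $\beta$.

By the definition of $p_t$, together with (3.10) and (3.4),

$$\sum_tp_t\,t\,(1-g_t)\ge c_0\beta\Big(r^{-3/2}+\frac1{Tr}\Big)-O(\beta m)-O\Big(\frac{\beta^2}{Tr}\Big).$$

For small $\beta$ the last term is absorbed, and (3.6) gives $D\ge m/2+c_0\beta\eta r^{-3/2}$.

**Case 3: $r>4M$.** Now $|\xi/\zeta|\le1/2$ always. By (3.8),

$$\varepsilon\le\mathbb Eg-1\le 2m/r+O(r^{-2}),$$

so $r=O(\varepsilon^{-1/2})$. Also $g_t=1+O(t/r)$, so (3.6) gives $D\ge m-O(\eta\beta/M)\ge m/2$. Finally, $\eta r^{-3/2}\le\beta/M=m$. This proves (3.7) in all cases. □

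*Proof of Theorem 2.2.2(i).* Let $\alpha=c_1\eta$, and let $\mu$ be the law of $\alpha/\xi$. Scaling the atoms by $\alpha$ scales $\Lambda(\Gamma)$ by $\alpha$. For $\lambda$ as in Lemma 3.3.1,

$$|1-\alpha\lambda|^2=1-2\alpha\operatorname{Re}\lambda+\alpha^2|\lambda|^2\le1-2c_1^2\eta\,\varepsilon^{3/2}=:\rho^2 .$$

The measure $\mu$ is invariant under conjugation. For each pair of atoms $x\pm iy$, include $\lfloor d\,\mu(\{x+iy\})\rfloor$ copies of

$$\begin{bmatrix}x&-y\\y&x\end{bmatrix}$$

in $A_d$. Fill the boundedly many remaining coordinates with zeros.

Apply Proposition 3.1.1 with $\rho_1=(1+\rho)/2$. Both $\omega$ and $1-\rho/\rho_1$ are at least $\varepsilon^C$, and $1-\rho_1\ge c\,\varepsilon^{3/2}/\log(1/\varepsilon)$. □

# 4 Lower bounds

A competing matrix may be non-normal, badly scaled, or tuned to $L$. We therefore work with determinants in finite dimension. The central quantity is

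$$J_t(A)=\sum_{i=1}^d\log^+\frac t{|\lambda_i(AH)|},$$

which detects eigenvalues of $AH$ within distance $t$ of zero.

## 4.1 Complexification of Gaussian determinants

Below, $N$ and $Y$ denote real and complex Gaussian matrices with independent centred entries of unit variance. The entries of $Y$ are circularly symmetric, and $Y^\top$ is the transpose without conjugation.

**Lemma 4.1.1** (Complexification and restriction). *Let $P$ be a complex polynomial of degree at most $q$ in the entries of a matrix, and let $P_q$ be its homogeneous part of degree $q$. Let $\Pi$ be a complex-linear orthogonal projection on the space of matrices. Then:*

*(a) $\mathbb E\log|P(N)|\ge\mathbb E\log|P_q(Y)|-\frac q2\log2$ and $\mathbb E|P(N)|^2\ge2^{-q}\,\mathbb E|P_q(Y)|^2$.*

*(b) $\mathbb E\log|P(Y)|\ge\mathbb E\log|P(\Pi Y)|$ and $\mathbb E|P(Y)|^2\ge\mathbb E|P(\Pi Y)|^2$.*

*Proof.* For each $\theta$, the matrix $N_\theta=(e^{i\theta}Y+e^{-i\theta}\bar Y)/\sqrt2$ has the law of $N$. The function $e^{-iq\theta}P(N_\theta)$ is a polynomial in $e^{-i\theta}$ with constant term $2^{-q/2}P_q(Y)$. Averaging over $\theta$ and using the subharmonicity of $\log|\cdot|$ and $|\cdot|^2$ gives (a). For (b), apply the same argument to $\Pi Y+e^{i\theta}(1-\Pi)Y$, which has the law of $Y$. □

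**Lemma 4.1.2** (Random compressions). *Let $B\in\mathbb C^{d\times d}$ and $r\le d$. Let $k$ be even with $2\le k\le r/12$. For $Y$ of size $d\times k$,*

$$\mathbb E\log|\det Y^\top BY|\ge k\log\big(c\,s_r(B)\sqrt{rk}\big).$$

*Proof.* Put $s=s_r(B)$. There are $r$-dimensional subspaces $S,S'$ with $\|Bv\|\ge s\|v\|$ on $S$ and $\|B^\top v\|\ge s\|v\|$ on $S'$.

Choose $S_1\subset S$ of dimension $r_1=\lfloor r/4\rfloor$. Then choose $S_2\subset S'$ of the same dimension with

$$S_2\perp S_1,\qquad BS_2\perp BS_1,\qquad B^\top S_2\perp B^\top S_1.$$

This is possible because it imposes at most $3r_1$ linear conditions. Let $F=\{v+\iota v:v\in S_1\}$, where $\iota:S_1\to S_2$ is a linear isometry. On $F$, both $\|Bv\|$ and $\|B^\top v\|$ are at least $s\|v\|/\sqrt2$.

Next choose orthonormal vectors $v_1,\dots,v_p\in F$ greedily so that $v_i^\top Bv_j=0$ for all $i,j$. A further vector must satisfy $3p$ linear equations and one homogeneous quadratic equation. Over $\mathbb C$ it exists whenever $r_1-3p\ge2$. We therefore reach $p\ge(r_1-1)/3\ge r/24\ge k/2$.

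Split $Y=(Y_1,Y_2)$ into two groups of $k/2$ columns. By Lemma 4.1.1(b), we may project the columns of $Y_1$ onto the span of the $v_i$. Then $Y_1^\top BY_1=0$, so

$$|\det Y^\top BY|=|\det Y_2^\top B^\top Y_1|\cdot|\det Y_2^\top BY_1|.$$

Given $Y_1$, the second factor is distributed as $\det(Y_1^*B^*BY_1)^{1/2}$ times the modulus of a complex Gaussian determinant of order $k/2$. Moreover, $Y_1^*B^*BY_1\succeq\frac{s^2}2Y_1^*Y_1$. By Fact A.4, the expected logarithm of this factor is at least $\frac k2\log(cs\sqrt{pk})$. The first factor is treated in the same way. □

**Lemma 4.1.3** (Singular values of competitive weights). *If $d\le n\le2d$ and $f_L(A)\le d$, then $s_r(A)\le C_0(d/r)^2$ for $24\le r\le d$, where $C_0\ge8$ is an absolute constant.*

*Proof.* Let $k=2\lfloor r/24\rfloor\ge r/24$. Apply Lemma 4.1.1(a) to each entry of $(I-AH)^L$, and use (b) to keep only $k$ columns. Schur's inequality (Fact B.1), the AM–GM inequality, Jensen's inequality and Lemma 4.1.2 then give

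$$d\ge\mathbb E\Big\|\Big(\frac{AYY^\top}{2n}\Big)^L\Big\|_F^2\ge k\,\mathbb E\Big|\det\frac{Y^\top AY}{2n}\Big|^{2L/k}\ge\frac r{24}\Big(\frac{c\,r\,s_r(A)}d\Big)^{2L}.$$

The claim follows since $(24d/r)^{1/(2L)}\le24d/r$. □

## 4.2 Behaviour of the small eigenvalues

From now on, $k$ is the even member of $\{n-d-1,\,n-d\}$. For large $d$ we have $\varepsilon d/2\le k\le2\varepsilon d$. Let $V$ be a uniformly random real $d\times k$ matrix with orthonormal columns.

**Proposition 4.2.1** (Determinant inequality). *For large $d$, every invertible $A$ and every $t>0$,*

$$\mathbb EJ_t(A)\ge k\log\frac{ct}{\varepsilon^2}+\mathbb E\log|\det V^\top A^{-1}V|.$$

*Proof.* Put $B=A^{-1}$, and let $\langle\cdot\rangle$ denote the average over the circle $|\lambda|=t$. Jensen's formula gives

$$J_t(A)=\langle\log|\det(H-\lambda B)|\rangle-\log\det H.\tag{4.1}$$

**Step 1: Removing samples.** Write $X=(X_0,N)$, where $X_0$ has $d-k$ columns and $N$ has $j=n-d+k\in\{2k,2k+1\}$ columns. The kernel of $H_0=X_0X_0^\top/n$ is a uniformly random $k$-plane, which we identify with the span of $V$.

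Let $0<x_1\le\dots\le x_{d-k}$ be the nonzero eigenvalues of $H_0$. Let $F$ be the span of the eigenvectors for $x_1,\dots,x_j$.

**Step 2: Averaging over the removed samples.** Fix $H_0$ and $\lambda$, and put $K=H_0-\lambda B$. The polynomial $\det(K+NN^\top/n)$ has degree at most $2j$ in $N$. Its part of degree $2j$ is

$$\pm n^{-j}\det\begin{bmatrix}K&N\\N^\top&0\end{bmatrix}.$$

Use Lemma 4.1.1 to replace $N$ by $Y$ and to project its columns onto the complexification of $F$. The block determinant becomes $\pm(\det Y_F)^2\det K_{F^\perp}$. Here $Y_F$ is a $j\times j$ complex Gaussian matrix and $K_{F^\perp}$ is the compression of $K$ to $F^\perp$. By Fact A.4,

$$\mathbb E_N\log|\det(H-\lambda B)|\ge j\log(c\varepsilon)+\log|\det K_{F^\perp}|.\tag{4.2}$$

**Step 3: Averaging over $\lambda$.** The space $F^\perp$ contains $\ker H_0$. Hence $\det K_{F^\perp}$ is $(-\lambda)^k$ times a polynomial whose value at zero is $\det(V^\top BV)\prod_{i>j}x_i$. Subharmonicity gives

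$$\langle\log|\det K_{F^\perp}|\rangle\ge k\log t+\log|\det V^\top BV|+\sum_{i>j}\log x_i.\tag{4.3}$$

**Step 4: Comparing with $\det H$.** By Fact A.4,

$$\mathbb E\sum_i\log x_i-\mathbb E\log\det H=\sum_{k<i\le n-d}\mathbb E\log\frac{\chi_i^2}n-\sum_{d<i\le n}\mathbb E\log\frac{\chi_i^2}n\ge-C\log n.$$

Indeed, the first sum has at most one term, and every term of the second is nonpositive.

The Wishart matrix $X_0^\top X_0/d$ has limiting aspect ratio $1-\varepsilon'$ with $\varepsilon'=\varepsilon/\gamma$, and $j/(d-k)\to2\varepsilon'/(1-\varepsilon')<4\varepsilon'$. By Lemma A.2, $x_j\le C\varepsilon^2$ with probability tending to one. Since $x_j\le\|H\|$ and $\mathbb E\|H\|$ is bounded, $\mathbb E\log x_j\le\log(C\varepsilon^2)+o(1)$. Thus

$$\mathbb E\sum_{i>j}\log x_i-\mathbb E\log\det H\ge-j\log(C\varepsilon^2)-o(d).$$

Combine this with (4.1)–(4.3), use $j=2k+O(1)$, and absorb the $o(d)$ term into the constant $c$. □

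**Lemma 4.2.2.** *Let $B$ be real and let $d$ be large.*

*(a) If $s_{\lfloor d/2\rfloor}(B)\ge b>0$, then $\mathbb E\log|\det V^\top BV|\ge k\log(cb\sqrt\varepsilon)$.*

*(b) If $\frac12(B+B^\top)\succeq b\Pi$ for some $b>0$ and an orthogonal projection $\Pi$ of rank at least $d/2$, then $\mathbb E\log|\det V^\top BV|\ge k\log(cb)$.*

*Proof.* Take $V=N(N^\top N)^{-1/2}$. By Fact A.4, $\mathbb E\log\det N^\top N\le k\log d$. For (a), bound $\det N^\top BN$ using Lemmas 4.1.1(a) and 4.1.2. For (b), use $|\det N^\top BN|\ge b^k\det N^\top\Pi N$ (Fact B.1) and Fact A.4. □

## 4.3 From eigenvalues to the in-context loss

A few extremely small eigenvalues could dominate $J_t$ without contributing much to the loss. We exclude this by clipping the singular values of $A$.

For a sufficiently small $\theta_\gamma\in(0,1)$, put

$$\theta=\theta_\gamma L^{-4},\qquad u=C_0\theta^{-2},\qquad v=\varepsilon^2(24u)^{-L}.$$

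Let $\hat A$ be obtained from a singular value decomposition of $A$ by moving each singular value to the nearest point of $[v,u]$.

**Lemma 4.3.1.** *Let $d$ be large and $0<t\le1/2$. If $f_L(A)\le d$ and $\mathbb EJ_t(\hat A)\ge\varepsilon d/2$, then*

$$f_L(A)\ge c_\gamma L^{-3}(1-t)^{2L}d.$$

*Proof.* By Fact A.1, the event $\mathcal E=\{\frac{\varepsilon^2}8I\preceq H\preceq5I\}$ has probability tending to one. Put $S=(I-AH)^L$, $\hat S=(I-\hat AH)^L$ and $\varrho=(1-t)^L\ge2^{-L}$.

By Lemma 4.1.3, clipping at $u$ changes $A$ by a matrix of rank at most $\theta d$. It therefore changes $S$ by a matrix of rank at most $L\theta d$. On $\mathcal E$, the subsequent clipping at $v$ changes the $L$-th power by at most $5vL(6u)^{L-1}\le\varrho/4$ in norm. Hence at most

$$Q=L\theta d+16\|S\|_F^2/\varrho^2$$

singular values of $\hat S$ exceed $\varrho/2$, and none exceeds $(6u)^L$.

Each eigenvalue of $\hat AH$ of modulus below $t$ gives an eigenvalue of $\hat S$ of modulus at least $\varrho$. Weyl's inequality (Fact B.1), applied to $2\hat S/\varrho$, shows that there are at most $CQL\log u$ of them. All eigenvalues of $\hat AH$ have modulus at least $v\varepsilon^2/8$, so each contributes at most $C_\gamma L\log u$ to $J_t(\hat A)$. Thus

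$$J_t(\hat A)\le C_\gamma(L\log u)^2Q\qquad\text{on }\mathcal E,$$

where $C_\gamma$ does not depend on $\theta_\gamma$.

Weyl's inequality and $\log^+y\le\sqrt y$ also give $J_t(\hat A)\le(d\operatorname{tr}H^{-1}/v)^{1/2}$ everywhere. By Cauchy–Schwarz and Fact A.4, the complement of $\mathcal E$ contributes $o(d)$ to the expectation, uniformly in $A$. We obtain

$$\frac{\varepsilon d}3\le C_\gamma(L\log u)^2\Big(L\theta d+\frac{16f_L(A)}{\varrho^2}\Big).$$

As $\theta_\gamma\to0$, the quantity $L^3\theta\log^2u$ tends to zero uniformly in $L$. Fix $\theta_\gamma$ so that the first term on the right is at most $\varepsilon d/6$. Since $\log^2u$ is at most a $\gamma$-dependent multiple of $L$, the claim follows. □

*Proof of Theorem 2.2.2(ii).* We may assume $f_L(A)\le d$. Lemma 4.1.3 gives $s_{\lceil d/2\rceil}(\hat A)\le4C_0$. Hence Lemma 4.2.2(a) applies to $\hat A^{-1}$ with $b=1/(4C_0)$. By Proposition 4.2.1,

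$$\mathbb EJ_t(\hat A)\ge k\log\big(c\,t\,\varepsilon^{-3/2}\big).$$

For $t=C\varepsilon^{3/2}$ with $C$ large enough, the right side is at least $k\ge\varepsilon d/2$. Apply Lemma 4.3.1. □

## 4.4 The two restricted classes

*Proof of Theorem 2.2.2(iii).* Write $\lambda_i=\lambda_i(AH)$. In both cases we use Schur's inequality,

$$f_L(A)\ge\mathbb E\sum_i|1-\lambda_i|^{2L}.\tag{4.4}$$

**The case $A=aI+W$.** Since $\mathbb E\sum_i\lambda_i=ad$, (4.4) and Jensen's inequality give $f_L(A)\ge d|1-a|^{2L}$. We may therefore assume $f_L(A)\le d$ and $\varepsilon^2\le a\le2$.

Every complex $\lambda$ satisfies $2\operatorname{Re}\lambda+\operatorname{Re}\lambda^2\ge1-|1-\lambda|^2$. By (4.4) and Hölder's inequality, $\mathbb E\sum_i|1-\lambda_i|^2\le d$. Using $\mathbb E[HAH]=A+(A^\top+\operatorname{tr}(A)I)/n$, we find

$$0\le2\operatorname{tr}A+\mathbb E\operatorname{tr}(AH)^2=2ad+a^2d\Big(1+\frac{d+1}n\Big)-\Big(1-\frac1n\Big)\|W\|_F^2.$$

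Hence $\|W\|_F^2\le12ad$, and at least half of the eigenvalues $a+iy$ of $A$ have $y^2\le24a$. These have modulus in $[v,u]$ and satisfy $\operatorname{Re}(a+iy)^{-1}\ge1/26$.

As $A$ is normal, clipping multiplies each eigenvalue by a positive number and leaves these ones unchanged. Thus Lemma 4.2.2(b) applies to $\hat A^{-1}$ with $b=1/26$. Proposition 4.2.1 and Lemma 4.3.1, with $t=C\varepsilon^2$, give the claim.

**The case $A=A^\top$.** The $\lambda_i$ are now the eigenvalues of $H^{1/2}AH^{1/2}$. Let $q=\lfloor\varepsilon d\rfloor$. By (4.4), it suffices to show that at least $q$ of them lie outside $(1600\varepsilon^2,2)$, with probability tending to one uniformly in $A$.

Suppose first that fewer than $q$ eigenvalues of $A$ are at least $4$. Then $H^{1/2}AH^{1/2}$ is bounded above by $4H$ plus a positive semidefinite matrix of rank below $q$. By Lemma A.2, with probability tending to one $H$ has $2q$ eigenvalues that are at most $400\varepsilon^2$. Interlacing then gives $q$ eigenvalues $\lambda_i\le1600\varepsilon^2$.

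Otherwise, write $A=A_+-A_-$ for the positive and negative parts, and let $\nu=\operatorname{rank}A_-$. We have $A_+\succeq4EE^\top$ for a fixed $d\times q$ matrix $E$ with orthonormal columns. By Fact A.1, $E^\top HE\succeq I/2$ with probability tending to one. In that event, $H^{1/2}A_+H^{1/2}$ has $q$ eigenvalues that are at least $2$. By interlacing, at least $q-\nu$ of the $\lambda_i$ are at least $2$. By Sylvester's law of inertia, another $\nu$ are negative. □

## 4.5 Comparison with untied weights

For scalar steps, the next statement is the known average-case optimum for the Marchenko–Pastur law [PS20]. We check that untied matrices do no better.

**Proposition 4.5.1.** *For every $\gamma\in(0,1)$ and $L\ge1$,*

$$\lim_{d\to\infty}\ \inf_{A_0,\dots,A_{L-1}}\frac1d\,\mathbb E\Big\|\prod_\ell(I-A_\ell H)\Big\|_F^2=\Big(\sum_{i=0}^L\gamma^{-i}\Big)^{-1}.$$

*Proof.* Conjugating all $A_\ell$ by one Haar orthogonal matrix does not change the loss. By the Weingarten formula [CŚ06], averaging the product over this matrix gives $p(H)$. Here $p$ has degree at most $L$ and coefficients that depend on the traces of powers of $H$. Every nonconstant word in the product ends in $H$, so $p(0)=1$.

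By Jensen's inequality, the loss is at least $\mathbb E\min_p\operatorname{tr}p(H)^2$, where the minimum is over all such polynomials. By Fact A.1, this minimum divided by $d$ converges in probability to the Christoffel value $(\sum_{i\le L}P_i(0)^2)^{-1}$. The $P_i$ are the orthonormal polynomials of the Marchenko–Pastur law, and their recurrence gives $P_i(0)=(-\sqrt\gamma)^{-i}$. Fatou's lemma yields the lower bound.

The optimal limiting polynomial is a kernel polynomial at a point outside the support, so its roots are real. Scalar matrices $A_\ell$ therefore attain the bound. □

## 4.6 Limitations and outlook

The bounds for tied weights differ by a factor $\log\kappa$, and we have not determined whether it is necessary. In the construction, it arises because the cancellation of the mean is spread over logarithmically many scales.

Our results take $d\to\infty$ at fixed depth, and they describe high accuracy. Because of the prefactor $\kappa^C$, they do not assert a gain at moderate accuracy. They also assume sparse weights and noiseless Gaussian data, and they do not show that training finds the accelerated weights.

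The symmetric part of our preconditioner is indefinite. We expect this to be necessary for acceleration, but have excluded only the two classes in Theorem 2.2.2(iii). Another open question is how looped blocks of several distinct layers interpolate between the exponents $3/4$ and $1/2$.

# 5 Conclusion

For high-dimensional Gaussian regression at high accuracy and large $\kappa$, non-symmetric tied weights reduce the depth per digit from order $\kappa$ to $\kappa^{3/4}$, up to a logarithm. No tied matrix achieves a smaller exponent. Compared with untied layers, weight tying therefore costs a factor $\kappa^{1/4+o(1)}$ in depth, whereas an analysis restricted to symmetric weights would give $\kappa^{1/2}$.

# A Appendix: Wishart theory

**Fact A.1** (Marchenko–Pastur law [BS10; MS17]). *If $d/n\to\gamma\in(0,1)$, the eigenvalue distribution of $H$ converges in probability, together with all its moments, to the law with density*

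$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(1\pm\sqrt\gamma)^2.$$

*The extreme eigenvalues converge in probability to $x_\pm$, and $\mathbb E\|H\|$ is bounded. The Jacobi matrix of this law has diagonal $1,1+\gamma,1+\gamma,\dots$ and off-diagonal entries $\sqrt\gamma$.*

**Lemma A.2.** *For $\varepsilon\le1/20$, this law gives mass more than $4\varepsilon$ to $[0,400\varepsilon^2]$.*

*Proof.* Since $x_-\le\varepsilon^2$, the density is at least $1/(9\sqrt x)$ on $[2\varepsilon^2,1]$. Integrate over $[2\varepsilon^2,400\varepsilon^2]$. □

**Fact A.3** (Asymptotic freeness [CŚ06; MS17]). *Let $A_d$ be deterministic real matrices of uniformly bounded norm that converge in $*$-distribution to $a$. The expected normalised trace of every polynomial in $A_d$, $A_d^\top$ and $H$ converges to the corresponding moment of $a$, $a^*$ and a Marchenko–Pastur element free from them.*

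**Fact A.4** (Determinants and inverses; see [Mui05] for the real case). *Let $G$ be a standard Gaussian $p\times q$ matrix with $p\ge q$. Then $\det G^*G$ is distributed as a product of independent variables indexed by $p-q<i\le p$. These are $\chi_i^2$ in the real case and $\chi^2_{2i}/2$ in the complex case. Consequently,*

$$q\log(cp)\le\mathbb E\log\det G^*G\le q\log p.$$

*For $n>d+1$, we also have $\mathbb E\operatorname{tr}H^{-1}=dn/(n-d-1)$.*

# B Appendix: supporting theoretical results

**Fact B.1** (Matrix inequalities; see [HJ91] for the first two).

- *(Schur) Every square matrix satisfies $\sum_i|\lambda_i(B)|^2\le\|B\|_F^2$.*
- *(Weyl) Every square matrix satisfies $\sum_i\log^+|\lambda_i(B)|\le\sum_i\log^+s_i(B)$.*
- *(Ostrowski–Taussky) If $S\succeq0$ and $K^\top=-K$ are real, then $|\det(S+K)|\ge\det S$.*

The last inequality holds for $S\succ0$ because $S^{-1/2}KS^{-1/2}$ has purely imaginary eigenvalues, and in general by continuity.

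# Bibliography

[Ahn+23] K. Ahn et al. *Transformers learn to implement preconditioned gradient descent for in-context learning*. 2023. arXiv:2306.00297.

[AP23] J. M. Altschuler and P. A. Parrilo. *Acceleration by Stepsize Hedging I: Multi-Step Descent and the Silver Stepsize Schedule*. 2023. arXiv:2309.07879.

[BS10] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[BLP25] B. Bordelon, M. Letey, and C. Pehlevan. *Theory of Scaling Laws for In-Context Regression: Depth, Width, Context and Time*. 2025. arXiv:2510.01098.

[BP26] P. Bousseyroux and M. Potters. *Spectral properties of deterministic matrices multiplied by rotationally invariant random non-Hermitian ensembles*. 2026. arXiv:2609.03618.

[CŚ06] B. Collins and P. Śniady. "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group". In: *Communications in Mathematical Physics* 264 (2006).

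[Fut+21] F. Futami et al. "Skew-symmetrically perturbed gradient flow for convex optimization". In: *Asian Conference on Machine Learning*. 2021.

[Gat+24] K. Gatmiry et al. *Can Looped Transformers Learn to Implement Multi-step Gradient Descent for In-context Learning?* 2024. arXiv:2410.08292.

[Haa97] U. Haagerup. "On Voiculescu's R- and S-transforms for free non-commuting random variables". In: *Fields Institute Communications* 12 (1997).

[Her83] M. R. Herman. "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2". In: *Commentarii Mathematici Helvetici* 58 (1983).

[HJ91] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[HHS93] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. "Accelerating Gaussian diffusions". In: *Annals of Applied Probability* 3 (1993).

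[LNP13] T. Lelièvre, F. Nier, and G. A. Pavliotis. "Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion". In: *Journal of Statistical Physics* 152 (2013).

[MS17] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

[Mui05] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 2005.

[Ott25] J. Ott. *Context Collapse: In-Context Learning and Model Collapse*. Master's thesis, Technical University of Munich, 2025. arXiv:2601.00923.

[Paq+20] C. Paquette et al. *Halting Time is Predictable for Large Models: A Universality Property and Average-case Analysis*. 2020. arXiv:2006.04299.

[PS20] F. Pedregosa and D. Scieur. *Average-case Acceleration Through Spectral Density Estimation*. 2020. arXiv:2002.04756.

[You54] D. Young. "Iterative methods for solving partial difference equations of elliptic type". In: *Transactions of the American Mathematical Society* 76 (1954).
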